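\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Optimal Convergence Rates for Semiparametric\\ Bundle Choice Models in Panels of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how accurately preference coefficients can be estimated in distribution-free bundle and multinomial choice models with fixed effects, for every number of agents $N$ and periods $T$, up to powers of $\log T$. When utility is additive in $q$ indexes, the minimax rate is $(NT^2)^{-1/(q+2)}$ for $T\le N^{1/q}$, is $1/T$ for $N^{1/q}\le T\le N$, and is $(NT)^{-1/2}$ for $T\ge N$. A long panel therefore removes the curse of dimensionality, but only after a regime in which additional agents do not help. When the indexes enter bundle utilities through unknown monotone functions, the rate is $\min\{(NT^2)^{-1/(q+2)},T^{-1/2}\}$, and root-$NT$ estimation is impossible at every panel length. One estimator, based on balancing weights, attains all of these rates. It comes with confidence sets that are valid in finite samples. The lower bounds apply to distribution-free confidence sets at every regular additive data generating process, including logit and probit.

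\bigskip
\noindent{\small\emph{JEL classification}: C13, C14, C23, C35.}

\medskip
\noindent{\small\emph{Keywords}: Bundle choice; Fixed effects; Incidental parameters; Minimax rates; Balancing weights.}
\end{abstract}

\section{Introduction}

Scanner and subscription records follow each household over many purchase occasions, and on each occasion the household may buy several goods together. Models of such choices must separate complementarity from persistent and correlated tastes \citep{Gentzkow2007,FoxLazzati2017}. Since \citet{Manski1987}, the usual way to control for persistent tastes without a parametric error law has been to assume that an agent's shocks have the same distribution in every period, conditional on her regressors and fixed effects.

Identification under this assumption is well studied. \citet{SSS2018}, \citet{PakesPorter2024} and \citet{GaoLi2020} treat multinomial choice, and \citet{Wang2023} treats bundles. Less is known about attainable accuracy. The matching estimators of \citet{KOT2021} and \citet{OY2023} slow down as alternatives and regressors are added. With $\bar k$ matched regressors, the bandwidths of \citet{OY2023} give the rate $N^{-1/(\bar k+3)}$, up to logarithms. \citet{GaoXu2022} and \citet{CGW2025} derive rates for plug-in estimators under smoothness conditions on choice probabilities, and \citet{ChenLee2019} reduce the conditioning variables in related moment inequalities to indexes. These results concern a fixed number of periods. \citet[Appendix E.1]{OY2023} suggest that letting $T$ grow could remedy the curse of dimensionality, because each observation would then find a match, and they leave the question open.

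This paper answers that question, up to powers of $\log T$, for shocks that are conditionally independent over time. Let $q$ be the number of utility indexes. The two-good model has $q=3$: one index for each good and one for the interaction. If the indexes and the unobservables enter utility additively, the minimax rate is
\begin{equation}\label{eq:rS}
r_S=\begin{cases}
(NT^2)^{-1/(q+2)}, & T\le N^{1/q},\\
T^{-1}, & N^{1/q}\le T\le N,\\
(NT)^{-1/2}, & T\ge N.
\end{cases}
\end{equation}
If the indexes enter bundle utilities through unknown monotone functions with unrestricted heterogeneity, it is
\begin{equation}\label{eq:rN}
r_N=\begin{cases}
(NT^2)^{-1/(q+2)}, & T\le N^{2/(q-2)},\\
T^{-1/2}, & T\ge N^{2/(q-2)}.
\end{cases}
\end{equation}
The number of regressors affects neither rate.

Three conclusions follow. First, under additivity the parametric rate requires a panel about as long as it is wide, whatever the number of goods. Second, every additive model with $q\ge2$ has a plateau. With two goods, $T^3$ agents give the same rate as $T$ agents. In parametric panels the incidental parameter bias of order $1/T$ can be corrected \citep{HahnNewey2004,FVW2018}. On the plateau no estimator can remove an error of that order. Third, separability decides whether a long panel is a cure. Without it, once $T\ge N^2$ in the two-good model, the whole panel gives the same rate as a single agent.

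The upper bounds replace matching by balancing. We weight two groups of periods so that they have almost the same total weight in every set that could be a choice region. This cancels the unknown shock distribution even when no two periods are close. Balancing weights with an allowance for worst-case bias are familiar from treatment effect analysis \citep{Zubizarreta2015,HirshbergWager2021}. The dyadic decomposition we use to find them comes from discrepancy theory \citep{Matousek1999}, and \citet{FGS2021} exploit the low complexity of distribution functions in regression. Building an estimator from tests follows \citet{LeCam1973}. \citet{RosenUra2019} give finite-sample tests for the binary maximum score model.

The lower bounds change each agent's shock distribution so that a false coefficient reproduces her choice probabilities exactly in nearly all periods. This amounts to solving a sparse random linear system, and the idea of solving it along a subcritical random graph is borrowed from perfect hashing \citep{MWHC1996}.

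Section \ref{sec:S} studies the separable model and Section \ref{sec:N} the nonseparable model. Section \ref{sec:conc} concludes. Appendixes \ref{app:upper} and \ref{app:lower} prove the theorems, and Appendix \ref{app:lemmas} proves the technical lemmas.

\begin{notation}
Agents are indexed by $i\le N$, periods by $s,t\le T$, alternatives by $d$, and utility indexes by $l$. Throughout, $N\ge1$, $T\ge2$ and $L=1+\lceil\log_2T\rceil$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix, and $\top$ denotes transposition. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. Positive constants $c,C$ may change between occurrences. They depend only on the choice set, the number of coefficients $k$, the quantities $B,M,\nu$ in the assumptions, and the enumeration fixed in Section \ref{sec:est}. The relation $a\asymp b$ means $cb\le a\le Cb$.
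\end{notation}

\section{Separable Model}\label{sec:S}

The choice set $\D$ has $m+1$ elements, one of which is the outside option $0$. Alternative $d$ has a known loading $a_d\in\{0,1\}^q$. The loadings are distinct, they span $\R^q$, and $a_0=0$. We observe regressors $Z_{it}=(R_{it},X_{it})\in\R^q\times\R^{q\times k}$, which determine the indexes $V_{it}(b)=R_{it}+X_{it}b$. Utilities and observed choices are
\begin{equation}\label{eq:model}
U_{idt}=a_d^\top V_{it}(\theta)+\xi_{idt},\qquad
Y_{idt}=1[U_{idt}>U_{id't}\text{ for all }d'\ne d],
\end{equation}
where $\xi_{i0t}=0$ and $\theta\in\Theta=[-1,1]^k$, $k\ge1$. The vector $\xi_{it}=(\xi_{idt})_{d\neq0}$ contains both fixed effects and transitory shocks.

Multinomial choice has $q=m$ and unit vectors as loadings. The two-good bundle model has loadings $(0,0,0)$, $(1,0,0)$, $(0,1,0)$ and $(1,1,1)$. Deleting the third coordinate gives a bundle model whose interaction term has no regressors. Each index has one regressor with coefficient one, as in \citet[Assumption C3]{OY2023}. In \eqref{eq:model} this is appropriate when $R_{it}$ contains negative prices and bundle discounts and utility is measured in money.

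Write $Z_i^t=(Z_{i1},\dots,Z_{it})$. Fix $B,M\ge1$ and a probability measure $\nu$ on $\R^{q\times k}$. We use the following conditions.

\begin{itemize}
\item[\textbf{S1}] Each agent has a random probability measure $G_i$ on $\R^m$. (i) The collections $(Z_i^T,G_i,\xi_{i1},\dots,\xi_{iT})$ are independent across $i$. (ii) Given $(Z_i^T,G_i)$, the vectors $\xi_{i1},\dots,\xi_{iT}$ are i.i.d.\ with law $G_i$.

\item[\textbf{S2}] (i) $\|R_{it}\|+\|X_{it}\|\le B$. (ii) Given $(Z_i^{t-1},X_{it})$, the vector $R_{it}$ has a density bounded by $M$. (iii) For each $b\in\Theta$, the law of $(V_{it}(b),X_{it})$ given $Z_i^{t-1}$ is at least $M^{-1}$ times the product of Lebesgue measure on $[-1,1]^q$ and $\nu$. (iv) For each $u\ne0$ there are $x,x'$ in the support of $\nu$ with $(x-x')u\ne0$.

\item[\textbf{S3}] Almost surely, $G_i$ is at least $M^{-1}$ times Lebesgue measure on $[-12qB,12qB]^m$, and under $G_i$ every difference $\xi_d-\xi_{d'}$, $d\ne d'$, has a density bounded by $M$.
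\end{itemize}

Assumption S1 is conditional stationarity together with conditional independence over time. The fixed effect is the whole law $G_i$, which may depend on the entire regressor path. Assumption S2 allows serially dependent and nonstationary regressors, and the entries of $X_{it}$ may be discrete or common to several indexes. Part (iv) is the usual rank condition. Logit and probit models with bounded additive effects satisfy S3 for large $M$. No density is assumed to be continuous.

Let $\Pc_S(M)$ be the set of data generating processes that satisfy S1--S3, and let $\theta(P)$ be the coefficient of $P$.

\subsection{Balanced Score Estimator}\label{sec:est}

Let $p_d(v;G)$ be the probability of choosing $d$ when the index vector is $v$ and the shock has law $G$. Let $\Oc_d$ be the family of possible choice regions for $d$, that is, of all sets
\[
\{v\in\R^q:(a_d-a_{d'})^\top v>y_{d'}\text{ for all }d'\ne d\},\qquad y\in\R^m.
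\]
We use three properties of this family.
\begin{itemize}
\item[(O1)] The function $p_d(\cdot;G)$ is a probability mixture of indicators of members of $\Oc_d$.
\item[(O2)] Each such indicator is nondecreasing in $\sigma_{dl}v_l$ for every $l$, where $\sigma_{dl}=2a_{dl}-1$.
\item[(O3)] The family is closed under translation, and every bounded set lies in one of its members.
\end{itemize}

Set $\Lambda=L^{2m+1}$. Define a resolution $\rho$ and a tolerance $\Delta$ by
\begin{equation}\label{eq:rho}
\rho=(NT)^{-1/2}\vee\Big\{\frac{\Lambda}{T}\wedge(NT^2)^{-1/(q+2)}\Big\},\qquad
\Delta=\Lambda\cdot1\Big[\frac{\Lambda}{T}<(NT^2)^{-1/(q+2)}\Big].
\end{equation}
A \emph{cell} is a nonempty set $H=\Theta\cap(\rho z+[0,\rho)^k)$ with $z\in\mathbb Z^k$. Choose a point $b_H$ in each cell. An \emph{instrument} is a triple $(d,Q^+,Q^-)$, where $d\in\D$ and $Q^+,Q^-$ are disjoint dyadic cubes in $\R^{q\times k}$. Fix an enumeration $j=1,2,\dots$ of all instruments that does not depend on $(N,T)$. For each cell and instrument, carry out the following steps.

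\emph{Step 1: label and round.} Set $s_{it}=\pm1$ if $X_{it}\in Q^\pm$. Otherwise set $s_{it}=0$ and $\tilde V_{it}=0$. For $s_{it}\neq0$, let
\[
\tilde V_{ilt}=\begin{cases}
\rho\,\lceil\sup_{b\in H}V_{ilt}(b)/\rho\rceil, & s_{it}\sigma_{dl}=1,\\
\rho\,\lfloor\inf_{b\in H}V_{ilt}(b)/\rho\rfloor, & s_{it}\sigma_{dl}=-1.
\end{cases}
\]

\emph{Step 2: balance.} For each agent choose weights $\omega_{it}\in[0,|s_{it}|]$ that maximize $\sum_t\omega_{it}$ subject to
\begin{equation}\label{eq:LP}
\Big|\sum_{t=1}^Ts_{it}\omega_{it}1[\tilde V_{it}\in O]\Big|\le\Delta\qquad\text{for all }O\in\Oc_d.
\end{equation}
Among the maximizers take the one with the least Euclidean norm. The weights depend only on the regressors.

\emph{Step 3: score.} Let $\Omega_j(H)=\sum_{i,t}\omega_{it}$ and $\Psi_j(H)=\sum_{i,t}s_{it}\omega_{it}Y_{idt}-N\Delta$.

The criterion and the estimator are
\begin{equation}\label{eq:crit}
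\Lc(H)=\max_{j\le NT}\Big\{\frac{\Psi_j(H)}{\sqrt{\Omega_j(H)\vee1}}-\sqrt{\log(j+1)}\Big\},\qquad
\hat\theta=b_{\hat H},\quad \hat H\in\arg\min_H\Lc(H).
\end{equation}
No constant from S2 or S3 is needed to compute them. Step 2 is a linear program in which at most $(T+1)^m$ regions give distinct constraints. The computation is therefore polynomial in $NT$ for a fixed choice set and fixed $k$.

If $\theta\in H$, properties (O1) and (O2) make the expected score nonpositive for every $G_i$. If $\theta$ is far from $H$, then for some instrument the two groups have balanced fitted indexes but systematically different true indexes, and the expected score is positive. Power depends on how much weight survives \eqref{eq:LP}. With $\Delta=0$ one can match periods whose rounded indexes coincide. Allowing an imbalance of a power of $\log T$ retains a fixed fraction of all periods, for any $q$.

\begin{theorem}\label{thm:rate}
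The estimator \eqref{eq:crit} satisfies $\sup_{P\in\Pc_S(M)}\E_P\|\hat\theta-\theta(P)\|\le C\rho$.
\end{theorem}

\subsection{Inference}

For $\alpha\in(0,1)$, let $\hat\Theta_\alpha$ be the union of the cells with $\Lc(H)\le\sqrt{\log(1/\alpha)/2}$. The empty set has diameter zero.

\begin{theorem}\label{thm:inf}
Under Assumption S1 alone, $P(\theta\in\hat\Theta_\alpha)\ge1-\alpha$ for all $N$ and $T$. Moreover,
\[
\sup_{P\in\Pc_S(M)}\E_P\diam\hat\Theta_\alpha\le C\rho\sqrt{1+\log(1/\alpha)}.
\]
\end{theorem}

Coverage does not require point identification. Theorems \ref{thm:rate} and \ref{thm:inf} are proved in Appendix \ref{app:upper}.

\subsection{Optimality}

For $\kappa\in\{1,2\}$ and $K\ge1$, define
\begin{equation}\label{eq:low}
\underline\rho(\kappa,K)=(NT)^{-1/2}\vee(NT^2)^{-1/(\kappa+2)}\vee\frac{T^{-1/\kappa}\wedge(NT^2)^{-1/(q+2)}}{K}.
\end{equation}
In the separable model we set $\underline\rho=\underline\rho(1,K)$, with $K=1$ if $q\ne2$ and $K=L$ if $q=2$. Let $\mathrm{TV}(P,P')$ be the total variation distance between the laws of the observed panel.

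\begin{theorem}\label{thm:low}
For every $P\in\Pc_S(M)$ and $\varepsilon\in(0,1/2]$ there is $P'\in\Pc_S(2M)$, with the same regressor law, such that
\[
\|\theta(P')-\theta(P)\|\ge c\varepsilon\underline\rho\qquad\text{and}\qquad\mathrm{TV}(P,P')\le\varepsilon.
\]
Consequently, any confidence set with coverage at least $1-\alpha$ on $\Pc_S(2M)$ has diameter at least $c\varepsilon\underline\rho$ with $P$-probability at least $1-2\alpha-\varepsilon$.
\end{theorem}

The bound holds at each regular $P$. A confidence set that is valid in the distribution-free model thus gains nothing when the true errors happen to be logistic or normal. Combining the theorems gives the main result.

\begin{corollary}\label{cor:main}
Suppose $\Pc_S(M)$ is nonempty. Let $\mathcal R_S=\inf_{\tilde\theta}\sup_{P\in\Pc_S(2M)}\E_P\|\tilde\theta-\theta(P)\|$, where the infimum is over all estimators. With $r_S$ as in \eqref{eq:rS}:
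\begin{itemize}
\item[(i)] $c\,r_S/K\le\mathcal R_S\le CL^{2m+1}r_S$ for all $N$ and $T$.
\item[(ii)] $\mathcal R_S\asymp r_S$ if $q=1$, or if $q\ge3$ and $T\le N^{1/q}$, or if $T\ge NL^{4m+2}$.
\item[(iii)] $\sqrt{NT}\,\mathcal R_S\ge c(N/T)^{1/6}$. Hence root-$NT$ estimation is impossible if $T/N\to0$.
\end{itemize}
\end{corollary}

Both results are proved in Appendix \ref{app:lower}. For fixed $T$ and two goods the optimal rate is $N^{-1/5}$ with any number of regressors. For comparison, kernel matching gives about $N^{-1/7}$ with two continuous regressors per index, although it permits serially dependent shocks.

\begin{remark}
The plateau has a simple source. A change of size $\delta$ in $\theta$ can be offset in one period by moving probability between types who are nearly indifferent between two alternatives. This affects other periods only within a slab of width about $\delta$ in the index space. When $T\delta$ is small, the periods linked by such slabs form small clusters, and the side effects can be offset in turn. The leading obstruction is a pair of periods that nearly agree in all $q$ indexes. An agent has about $T^2\delta^q$ such pairs, each carrying information $\delta^2$, which gives the first regime of \eqref{eq:rS}. Once $T\delta$ exceeds a power of $\log T$, balancing makes a fixed fraction of all periods informative. The information per agent thus jumps from $T^{-q}$ to $T^{-1}$ as $\delta$ crosses $1/T$.
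\end{remark}

\section{Nonseparable Model}\label{sec:N}

Now let there be $J\ge2$ goods. An alternative $d$ is a subset of the goods. There is one index for each nonempty subset $l$, and $a_{dl}=1[l\subseteq d]$. Thus $q=m=2^J-1\ge3$. Utility is
\begin{equation}\label{eq:modelN}
U_{idt}=\sum_la_{dl}F_{ilt}\big(V_{ilt}(\theta)\big)+\xi_{idt},
\end{equation}
where the $F_{ilt}:\R\to\R$ are unobserved random nondecreasing functions. We call $(F_{it},\xi_{it})$ the agent's \emph{type} in period $t$, and take $F_l(v)$ to be jointly measurable in the type and $v$. The term $\xi_{idt}$ could be absorbed into the functions. We keep it so that \eqref{eq:model} is the case in which every $F_{ilt}$ is the identity.

The panel utilities of \citet{OY2023} have this form, with functions $F_j(\cdot,\alpha_{ij},\epsilon_{ijt})$ for the goods and $\eta_{it}F_b(\cdot+\alpha_{ib})$, $\eta_{it}\ge0$, for the interaction. Following \citet{GaoLi2020}, we leave the dimension of the heterogeneity unrestricted.

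\begin{itemize}
\item[\textbf{N1}] Assumption S1 holds with the type in place of $\xi_{it}$, and with $G_i$ a law on types.
\item[\textbf{N2}] Assumption S2 holds, and in part (iv) the matrices $x,x'$ can be chosen to differ in only one row.
\item[\textbf{N3}] Almost surely, for all $v,v'\in[-5B,5B]^q$, we have $|p_0(v';G_i)-p_0(v;G_i)|\le M\|v'-v\|$. If $v'\le v$ coordinatewise, then also $p_0(v';G_i)-p_0(v;G_i)\ge\|v'-v\|/M$.
\end{itemize}

Assumption N2 says that the regressors of one index can move while the others stay fixed. Let $\Pc_N(M)$ be the set of processes that satisfy N1--N3.

In this model $\Oc_d$ consists of all sets
\[
\Big\{v:\sum_l(a_{dl}-a_{d'l})F_l(v_l)>y_{d'}\text{ for all }d'\ne d\Big\}
\]
with nondecreasing $F_l$ and $y\in\R^m$. Properties (O1)--(O3) still hold. We use the procedure of Section \ref{sec:est} with this family and with $\Lambda=\sqrt TL^2$ in \eqref{eq:rho}. The program \eqref{eq:LP} remains finite, but it may have exponentially many constraints.

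\begin{theorem}\label{thm:N}
In the nonseparable model the following statements hold.
\begin{itemize}
\item[(i)] Theorems \ref{thm:rate} and \ref{thm:inf} hold with N1 and $\Pc_N(M)$ in place of S1 and $\Pc_S(M)$.
\item[(ii)] There is a constant $M'$ with the following property. Every $P\in\Pc_S(M)$ that satisfies N2 belongs to $\Pc_N(M')$, and the conclusions of Theorem \ref{thm:low} hold for it with $\Pc_N(M')$ in place of $\Pc_S(2M)$ and with $\underline\rho=\underline\rho(2,L)$.
\item[(iii)] If such a $P$ exists, the minimax risk $\mathcal R_N$ over $\Pc_N(M')$ satisfies, with $r_N$ as in \eqref{eq:rN},
\[
c\,r_N/L\le\mathcal R_N\le CL^2r_N\qquad\text{and}\qquad\sqrt{NT}\,\mathcal R_N\ge cN^{1/4}.
\]
Hence root-$NT$ estimation is impossible when $N\to\infty$, however fast $T$ grows.
\end{itemize}
\end{theorem}

\begin{remark}
This loss is caused by bundles. Suppose \eqref{eq:modelN} is used with multinomial loadings. The region of the outside option is then a product of half-lines, whatever the functions $F_l$. On a finite set of points it induces the same subsets as in the separable model. The proof in Appendix \ref{app:upper} therefore gives the separable upper bound, with $\Lambda=L^{2m+1}$, under N1--N3. With bundles, the outside option competes with a sum of unknown functions, and its region has a curved boundary.
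\end{remark}

\section{Conclusions}\label{sec:conc}

A long panel removes the curse of dimensionality from additive bundle and multinomial choice models. It does so through a plateau at $1/T$, which ends when $T$ is of order $N$. Nonseparable bundle models never reach the parametric rate. In both models the balanced score estimator and its confidence sets are optimal up to powers of $\log T$.

Several questions remain. We have not determined the exact logarithmic factors. Our lower bounds use the freedom of $G_i$ to vary with the regressor path, so they do not cover a common error law with location effects only. For the intermediate specification of \citet{OY2023}, with common functions and a multiplicative bundle shock, we obtain only the upper bound. Serially dependent shocks are not covered. Finally, the procedure is designed for its rate, and practical use would require a smaller instrument family and sharper critical values.

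\appendix
\part*{\Large Appendix}

\section{Proofs of the Upper Bounds}\label{app:upper}

We treat both models together. Lemma \ref{lem:p} records the regularity of choice probabilities, and Lemma \ref{lem:mass} shows that balancing retains enough weight. Their proofs are in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:p}
In the separable model, let $G$ satisfy S3 and let $\|v\|,\|v'\|\le5B$. Then
(a) $|p_d(v';G)-p_d(v;G)|\le C\|v'-v\|$;
(b) $p_d(v;G)\ge c$; and
(c) $p_d(v';G)-p_d(v;G)\ge c\|v'-v\|$ if $d$ maximizes $a_d^\top(v'-v)$.
\end{lemma}

Let $\Omega_0=NT$ if $\Delta>0$, and $\Omega_0=NT(1\wedge T\rho^q)$ if $\Delta=0$. By \eqref{eq:rho},
\begin{equation}\label{eq:O0}
\Omega_0\ge\rho^{-2}\qquad\text{and}\qquad N\Delta\le\rho\,\Omega_0.
\end{equation}

\begin{lemma}\label{lem:mass}
Suppose the regressor paths are independent across agents and satisfy S2. Fix an instrument $j$ with $\nu(Q^+),\nu(Q^-)>0$. In either model there are positive constants $c,C,\rho_0$, which may also depend on $j$, such that for $\rho\le\rho_0$ and every cell $H$,
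\[
P\big(\Omega_j(H)<c\,\Omega_0\big)\le C\rho^{k+1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:rate}, \ref{thm:inf} and \ref{thm:N}(i)]
Let $\mathcal F$ be generated by all $(Z_i^T,G_i)$. Given $\mathcal F$, the terms $s_{it}\omega_{it}Y_{idt}$ are independent and have ranges of length $\omega_{it}$. Since $\sum\omega_{it}^2\le\Omega_j(H)$, Hoeffding's inequality gives, for either sign and $y\ge0$,
\begin{equation}\label{eq:hoef}
P\Big(\pm\big(\Psi_j(H)-\E[\Psi_j(H)|\mathcal F]\big)\ge y\sqrt{\Omega_j(H)\vee1}\,\Big|\,\mathcal F\Big)\le e^{-2y^2}.
\end{equation}

\noindent\textbf{Coverage.} Let $H_0$ be the cell containing $\theta$. For this cell, (O2) and the direction of rounding give $s_{it}p_d(V_{it}(\theta);G_i)\le s_{it}p_d(\tilde V_{it};G_i)$. By (O1) and \eqref{eq:LP}, $\sum_ts_{it}\omega_{it}p_d(\tilde V_{it};G_i)\le\Delta$. Hence $\E[\Psi_j(H_0)|\mathcal F]\le0$, and for $y\ge0$,
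\begin{equation}\label{eq:null}
P(\Lc(H_0)>y)\le\sum_{j\ge1}e^{-2(y+\sqrt{\log(j+1)})^2}\le e^{-2y^2}\sum_{j\ge1}(j+1)^{-2}\le e^{-2y^2}.
\end{equation}
This proves the coverage claim.

\noindent\textbf{A finite family of instruments.} By S2(iv), there are finitely many pairs $(x,x')$ in the support of $\nu$ whose differences have no common null vector. Under N2 we choose each pair to differ in one row. By compactness, every $u$ with $\|u\|=1$ has a pair $(x^+,x^-)$ in this list with $\|(x^+-x^-)u\|\ge c$. In the separable model, let $d$ maximize $a_d^\top(x^+-x^-)u$. In the nonseparable model, order the pair so that $(x^+-x^-)u\le0$ and take $d=0$. Points of the support of $\nu$ have norm at most $B$. Thus Lemma \ref{lem:p}(c), or N3, gives a constant $c_1>0$ such that
\begin{equation}\label{eq:gain}
p_d(v;G_i)-p_d\big(v-\delta(x^+-x^-)u;G_i\big)\ge c_1\delta\qquad(\|v\|\le B,\ 0\le\delta\le2).
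\end{equation}

Let $\tau>0$ be a small constant, fixed below. For each point $x$ in the list choose a dyadic cube of positive $\nu$-measure, all of whose points are within $\tau$ of $x$. For small $\tau$ the two cubes of each pair are disjoint. These pairs of cubes, in both orders and with all $d$, form a finite family $\mathcal J$ of instruments.

Since $\Theta$ is bounded, we may assume that $\rho$ is below any fixed constant. Then $NT\ge\rho^{-2}\ge\max\mathcal J$. There are at most $C\rho^{-k}$ cells. By Lemma \ref{lem:mass}, the $\mathcal F$-measurable event
\[
\mathcal E=\{\Omega_j(H)\ge c\,\Omega_0\text{ for all }H\text{ and all }j\in\mathcal J\}
\]
has probability at least $1-C\rho$.

\noindent\textbf{The expected score.} Take a cell $H$ with $b_H\neq\theta$ and write $\theta-b_H=\delta_Hu$, where $\|u\|=1$. Use the instrument $j\in\mathcal J$ associated with $u$ above, and put $\Omega=\Omega_j(H)$. For $s_{it}=\pm1$,
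\[
\|V_{it}(\theta)-\tilde V_{it}-\delta_Hx^\pm u\|\le(B+1)\rho+\tau\delta_H.
\]
Let $h_i(v)=p_d(v+\delta_Hx^-u;G_i)$. By \eqref{eq:gain} and the Lipschitz bound in Lemma \ref{lem:p}(a) or N3,
\[
s_{it}p_d(V_{it}(\theta);G_i)\ge s_{it}h_i(\tilde V_{it})+c_1\delta_H1[s_{it}=1]-C_1(\rho+\tau\delta_H),
\]
where $C_1$ does not depend on $\tau$. All points at which $p_d$ is evaluated here have norm at most $5B$.

By (O1), (O3) and \eqref{eq:LP}, we have $\sum_ts_{it}\omega_{it}h_i(\tilde V_{it})\ge-\Delta$ and $|\sum_ts_{it}\omega_{it}|\le\Delta$. The second bound shows that the periods with $s_{it}=1$ carry total weight at least $(\Omega-N\Delta)/2$. Therefore
\[
\E[\Psi_j(H)|\mathcal F]\ge\tfrac12c_1\delta_H(\Omega-N\Delta)-C_1(\rho+\tau\delta_H)\Omega-2N\Delta.
\]
Fix $\tau\le c_1/(4C_1)$. On $\mathcal E$, \eqref{eq:O0} gives $N\Delta\le C\rho\Omega$ and $\sqrt\Omega\ge c/\rho\ge1$. The right side is then at least $(c_1\delta_H/4-C\rho)\Omega$.

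\noindent\textbf{Summing over cells.} The penalties $\sqrt{\log(j+1)}$ are bounded on $\mathcal J$. By \eqref{eq:hoef}, there is a constant $C_2$ such that, on $\mathcal E$, for $y\ge1$ and $\delta_H\ge C_2y\rho$,
\[
P(\Lc(H)\le y\,|\,\mathcal F)\le\exp(-c\,\delta_H^2/\rho^2).
\]
For each integer $n\ge1$, at most $Cn^k$ cells have $\delta_H\in[n\rho,(n+1)\rho)$. Hence
\begin{equation}\label{eq:far}
P\big(\mathcal E\text{ holds and }\Lc(H)\le y\text{ for some }H\text{ with }\delta_H\ge C_2y\rho\big)\le Ce^{-cy^2}.
\end{equation}
Since $\Lc(\hat H)\le\Lc(H_0)$, \eqref{eq:null} and \eqref{eq:far} give $P(\mathcal E,\|\hat\theta-\theta\|\ge C_2y\rho)\le Ce^{-cy^2}$. For $y\ge1\vee\sqrt{\log(1/\alpha)/2}$, \eqref{eq:far} also gives $P(\mathcal E,\diam\hat\Theta_\alpha>2(C_2y+1)\rho)\le Ce^{-cy^2}$. Integrate these two tails. The complement of $\mathcal E$ adds at most $C\rho$ to each expectation.
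\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Set $\kappa=1$ in the separable model and $\kappa=2$ in the nonseparable model. Set $K=1$ in the separable model with $q\ne2$, and $K=L$ otherwise. Write $p=(p_d)_{d\in\D}$.

Lemma \ref{lem:pert} describes changes in $p$ that can be produced within the model. Lemmas \ref{lem:route} and \ref{lem:interp} show that these changes can take prescribed values in most periods. Lemma \ref{lem:count} bounds the number of remaining periods. All four are proved in Appendix \ref{app:lemmas}.

\medskip
\noindent\textbf{Classes and flows.} An \emph{edge} is a pair of distinct alternatives with a fixed orientation, $e=(d,d')$. Let $\partial e\in\R^\D$ have entry $1$ at $d$, entry $-1$ at $d'$, and zeros elsewhere. A \emph{class} $\lambda$ consists of a set $E_\lambda$ of edges and a $\kappa\times q$ integer matrix $\Pi_\lambda$ of rank $\kappa$, defined as follows.
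\begin{itemize}
\item[-] In the separable model, group the edges by the value of $\pm(a_d-a_{d'})$. Orient the edges of each group so that $(a_d-a_{d'})^\top$ is the same row $\Pi_\lambda$.
\item[-] In the nonseparable model, there is a class for each pair $\lambda=\{l,l'\}$ of distinct indexes, and $\Pi_\lambda v=(v_l,v_{l'})^\top$. An edge belongs to $E_\lambda$ if its two loadings differ in both $l$ and $l'$ and, when $J\ge3$, in at least one further coordinate.
\end{itemize}
The \emph{rank} of a set of classes is the rank of their stacked matrices. Any two distinct classes have rank greater than $\kappa$.

A \emph{flow} on a set of classes assigns a real number $f_{\lambda e}$ to each class $\lambda$ in the set and each $e\in E_\lambda$. Its \emph{size} is $\max|f_{\lambda e}|$ and its \emph{boundary} is $\sum f_{\lambda e}\partial e$. Suppose the edges of a set of classes connect $\D$. Routing along a spanning tree then shows that any $z\in\R^\D$ whose entries sum to zero is the boundary of a flow of size at most $(m+1)\|z\|$.

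\begin{lemma}\label{lem:pert}
There are constants $\eta_0>0$ and $M'$ with the following property. Let $G$ be a separable law satisfying S3. For each class $\lambda$ and $e\in E_\lambda$, let $\varphi_{\lambda e}:\R^\kappa\to\R$ have supremum norm and Lipschitz constant at most $\eta_0$. If $\kappa=1$, suppose also that $\varphi_{\lambda e}(\pm2qB)=0$. Then there is a law $G'$ such that
\[
p(v;G')=p(v;G)+\sum_\lambda\sum_{e\in E_\lambda}\varphi_{\lambda e}(\Pi_\lambda v)\,\partial e\qquad(\|v\|\le B).
\]
If $\kappa=1$, $G'$ is separable and satisfies S3 with constant $2M$. If $\kappa=2$, it is a law on types and satisfies N3 with constant $M'$.
\end{lemma}

\begin{lemma}\label{lem:route}
(a) If a set of classes has rank less than $q$, the edges of the remaining classes connect $\D$. (b) Suppose $q>\kappa$. A flow of size $f$ on one class has the same boundary as some flow of size at most $\vartheta f$ on the other classes. Here $\vartheta=2/3$ in the separable model with $q\ge3$, and $\vartheta=1$ otherwise.
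\end{lemma}

\noindent\textbf{Ties.} Take points $v_1,\dots,v_T\in[-B,B]^q$ and a width $w\in(0,1]$. Periods $s\ne t$ are \emph{$\lambda$-tied} if $\|\Pi_\lambda(v_t-v_s)\|<w$. A \emph{$\lambda$-cluster} is a connected component of the graph of $\lambda$-ties. A \emph{component} is a connected component of the graph of all ties. Single periods count as clusters and components.

Suppose $q>\kappa$. Order each component as $t_1,\dots,t_n$ by a fixed rule under which each period after the first is tied to an earlier one. Let $\Cc_j$ be the set of classes $\lambda$ for which the $\lambda$-cluster of $t_j$ contains one of $t_1,\dots,t_{j-1}$. Let $r_j$ be the rank of $\Cc_j$, so that $r_j\ge\kappa$ for $j\ge2$. Call the component \emph{good} if
\begin{equation}\label{eq:good}
n\le qL\qquad\text{and}\qquad\sum_{j=2}^n(r_j-\kappa)<q-\kappa.
\end{equation}

\begin{lemma}\label{lem:interp}
Consider a component that is a singleton or is good. For each period $t$ in it, let $z_t\in\R^\D$ have entries summing to zero, with $\|z_t\|\le\zeta$. One can attach to every $\lambda$-cluster in the component a flow on the class $\lambda$ so that, for each $t$, the boundaries of the flows of the clusters containing $t$ add up to $z_t$. All flows have size at most $CK\zeta$, and at most $C\zeta$ for a singleton.
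\end{lemma}

\begin{lemma}\label{lem:count}
Suppose the points are random and any $n$ of them have a joint density bounded by $M^n$. (a) The expected number of periods outside singleton components is at most $CT^2w^\kappa$. (b) There is a constant $c_0\in(0,1]$ such that, if $q>\kappa$ and $Tw^\kappa\le c_0$, the expected number of periods outside good components is at most $CT^2w^q$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:low} and \ref{thm:N}(ii)]
Fix $P\in\Pc_S(M)$ and put $\theta=\theta(P)$. If $P$ satisfies N2, Lemma \ref{lem:p} shows that $P\in\Pc_N(M')$ for large $M'$. For a number $\delta\in(0,1]$ chosen below, obtain $\theta'\in\Theta$ by moving one coordinate of $\theta$ by $\delta$. For each agent let
\[
v_t=V_{it}(\theta'),\qquad z_t=p(V_{it}(\theta);G_i)-p(v_t;G_i).
\]
The entries of $z_t$ sum to zero, and $\|z_t\|\le C\delta$ by Lemma \ref{lem:p}(a). By S2(ii) and successive conditioning, the $v_t$ satisfy the hypothesis of Lemma \ref{lem:count}.

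We select a set of \emph{treated} periods according to which term of \eqref{eq:low} is largest. Let $c_*$ be a small constant.
\begin{enumerate}
\item For the first term, let $\delta=c_*\varepsilon(NT)^{-1/2}$. Treat no period and set $G_i'=G_i$.
\item For the second, let $w=(NT^2)^{-1/(\kappa+2)}$ and $\delta=c_*\varepsilon w$. Treat the singleton components.
\item For the third, let $w=c_0\{T^{-1/\kappa}\wedge(NT^2)^{-1/(q+2)}\}$ and $\delta=c_*\varepsilon w/K$. Treat the good components.
\end{enumerate}
If $q=\kappa=1$, the third term is at most the second. So case 3 is needed only when $q>\kappa$. In every case $\delta\ge c\varepsilon\underline\rho$.

In cases 2 and 3, apply Lemma \ref{lem:interp} to the treated components and give zero flow to all other clusters. All flows have size at most $\bar f=Cc_*w$. Define $\varphi_{\lambda e}$ at $\Pi_\lambda v_t$ to be the value on $e$ of the flow of the $\lambda$-cluster of $t$. If $\kappa=1$, also set it to zero at $\pm2qB$. These two points are at distance at least $qB\ge w$ from every $\Pi_\lambda v_t$.

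Projections of points in different $\lambda$-clusters are at least $w$ apart. Thus $\varphi_{\lambda e}$ is well defined and has Lipschitz constant at most $2\bar f/w$. Extend it to $\R^\kappa$ with this Lipschitz constant by the usual minimum formula, and truncate at $\pm\bar f$. For small $c_*$, Lemma \ref{lem:pert} yields a law $G_i'$. In all three cases,
\begin{equation}\label{eq:match}
p(V_{it}(\theta');G_i')=\begin{cases}
p(V_{it}(\theta);G_i), & t\text{ treated},\\
p(V_{it}(\theta');G_i), & t\text{ untreated}.
\end{cases}
\end{equation}
There are finitely many tie configurations, and on each the flows can be taken linear in the $z_t$. The remaining constructions are explicit, so $G_i'$ is a measurable function of $(Z_i^T,G_i)$.

Define $P'$ by drawing $(Z_i^T,G_i)$ as under $P$, drawing the shocks or types i.i.d.\ from $G_i'$, and using the coefficient $\theta'$. Then $P'$ belongs to the stated class.

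Given all $(Z_i^T,G_i)$, choices are independent under both processes. By \eqref{eq:match}, a treated period contributes nothing to the conditional Kullback--Leibler divergence. An untreated period contributes at most $\sum_dz_{td}^2/p_d(v_t;G_i)\le C\delta^2$, by Lemma \ref{lem:p}(b). Discarding the latent $G_i$ cannot increase the divergence. By Lemma \ref{lem:count}, the divergence between the observed laws in the three cases is at most
\[
CNT\delta^2,\qquad CNT^2w^\kappa\delta^2,\qquad CNT^2w^q\delta^2.
\]
Each is at most $Cc_*^2\varepsilon^2$. For small $c_*$, Pinsker's inequality gives $\mathrm{TV}(P,P')\le\varepsilon$.

Under $P$, a valid confidence set contains $\theta$ with probability at least $1-\alpha$, and it contains $\theta'$ with probability at least $1-\alpha-\varepsilon$. This proves the claim about its diameter.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main} and Theorem \ref{thm:N}(iii)]
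Take $\varepsilon=1/2$ in the preceding proof. For any estimator $\tilde\theta$,
\[
P(\|\tilde\theta-\theta\|\ge\delta/2)+P'(\|\tilde\theta-\theta'\|\ge\delta/2)\ge1-\mathrm{TV}(P,P')\ge1/2.
\]
Together with the upper bounds, this places the minimax risk between $c\underline\rho$ and $C\rho$ in each model.

In the separable model, $r_S=(NT)^{-1/2}\vee\{T^{-1}\wedge(NT^2)^{-1/(q+2)}\}$. Hence $\underline\rho\ge r_S/K$ and $\rho\le L^{2m+1}r_S$, which proves (i). We have $\rho=r_S$ if $T\le N^{1/q}$. We also have $\rho=r_S=(NT)^{-1/2}\le\underline\rho$ if $T\ge NL^{4m+2}$, or if $q=1$ and $T\ge N$. This proves (ii). Part (iii) follows from $\underline\rho\ge(NT^2)^{-1/3}$.

In the nonseparable model, $r_N=T^{-1/2}\wedge(NT^2)^{-1/(q+2)}\ge(NT)^{-1/2}$. Hence $\underline\rho\ge r_N/L$ and $\rho\le L^2r_N$. The last claim follows from $\underline\rho\ge(NT^2)^{-1/4}$.
\end{proof}

\section{Proofs of Technical Lemmas}\label{app:lemmas}

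We use the following form of Sauer's lemma. As $f$ ranges over a linear subspace of $\R^n$ of dimension at most $r$, there are at most $\sum_{j\le r}\binom nj$ distinct sets $\{t:f_t>0\}$.

\begin{proof}[Proof of Lemma \ref{lem:p}]
Put $y_{d'}=\xi_{d'}-\xi_d$ and $z_{d'}(v)=(a_d-a_{d'})^\top v$ for $d'\ne d$. Then $p_d(v;G)=G\{y<z(v)\}$, with the inequality taken coordinatewise. Each $y_{d'}$ has a density bounded by $M$, which gives (a).

The map $\xi\mapsto y$ and its inverse have integer matrices, so the map preserves Lebesgue measure. Also $\|\xi\|\le2\|y\|$. By S3, the law of $y$ is therefore at least $M^{-1}$ times Lebesgue measure on $\{\|y\|\le5qB+1\}$. The unit cube just below $z(v)$ lies in this set, which gives (b).

In (c), $z(v')\ge z(v)$. The largest coordinate increment is the range of $a_{d'}^\top(v'-v)$ over $d'\in\D$. This range is a norm of $v'-v$, because $a_0=0$ and the loadings span $\R^q$. The set $\{y<z(v')\}\setminus\{y<z(v)\}$ contains a box inside $\{\|y\|\le5qB+1\}$ with this increment as one side and all other sides of length one. This gives (c).
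\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
\textbf{An i.i.d.\ subsample.} Let $\Gamma=\rho\mathbb Z^q\cap[-1/2,1/2]^q$ and assume $(B+1)\rho\le1/2$. Then $|\Gamma|\ge2$ and $|\Gamma|\asymp\rho^{-q}$. Fix $g\in\Gamma$ and a value of $X_{it}$ in $Q^+\cup Q^-$. The event $\tilde V_{it}=g$ says that $V_{it}(b_H)$ lies in a certain cube of side $\rho$, all of whose points are within $(B+1)\rho$ of $g$. By S2(iii), there is a constant $\pi\in(0,1)$ such that
\[
P(s_{it}=s,\tilde V_{it}=g\,|\,Z_i^{t-1})\ge\frac{\pi}{2|\Gamma|}\qquad(s=\pm1,\ g\in\Gamma).
\]

The total weight depends only on the pairs $(s_{it},\tilde V_{it})$, so we may generate them in any way that preserves their law. Proceed sequentially in $t$. With probability $\pi$, \emph{mark} the period and draw the pair uniformly from $\{\pm1\}\times\Gamma$. Otherwise draw it from the residual conditional law. The marks and the marked values are then i.i.d.\ over agents and periods, and marked signs are independent of marked positions. It suffices to construct feasible weights on the marked periods.

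\noindent\textbf{The case $\Delta=0$.} Split each history into $\lfloor T/T'\rfloor$ blocks of length $T'=T\wedge|\Gamma|$, ignoring any remainder. For each block and each $g\in\Gamma$, check whether the block contains marked periods with values $(1,g)$ and $(-1,g)$. If it does, give weight one to one period of each kind. These weights satisfy \eqref{eq:LP} with $\Delta=0$.

Considering the two halves of the block shows that each check succeeds with probability at least
\[
\big\{1-(1-\pi/(2|\Gamma|))^{\lfloor T'/2\rfloor}\big\}^2\ge c(T'/|\Gamma|)^2.
\]
The expected number of successes is therefore $\mu\ge cNTT'/|\Gamma|\ge c\,\Omega_0$.

Multinomial counts are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint groups of variables \citep{JDP1983}. So the success indicators are negatively associated, and the Chernoff bound applies to their sum \citep{DR1998}. The sum is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-c/\rho^2}\le C\rho^{k+1}$.

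\noindent\textbf{Reduction when $\Delta>0$.} Here $\rho\ge\Lambda/T\ge1/T$, so $T$ is as large as we wish. We will show that each agent has total weight at least $\pi T/8$, except with probability $CT^{-k-1}$. By Markov's inequality, at least half of the agents then do so, except with probability $2CT^{-k-1}\le2C\rho^{k+1}$, which proves the lemma. Fix an agent and drop the subscript $i$. Her number $n$ of marked periods is at least $\pi T/2$, except with probability $e^{-\pi T/8}$.

\noindent\textbf{The separable model with $\Delta>0$.} Condition on the set of marked periods and on their positions. For each $d'\ne d$, rank these periods in decreasing order of $(a_d-a_{d'})^\top\tilde V_t$, breaking ties by time. Each period receives a rank vector in $\{1,\dots,2^{L-1}\}^m$. A region $O\in\Oc_d$ selects the periods whose rank vectors lie in a product of initial segments.

Call a product of dyadic intervals of ranks a \emph{box}. A product of initial segments is a disjoint union of at most $L^m$ boxes. Each period lies in $L^m$ boxes. Hence at most $n/L$ boxes contain more than $L^{m+1}$ periods. Let $\mathcal V\subset\R^n$ be the span of the indicators of these heavy boxes. If $\omega\in[0,1]^n$ and $(s_t\omega_t)_t$ is orthogonal to $\mathcal V$, only the other boxes contribute to \eqref{eq:LP}. They contribute at most $L^m\cdot L^{m+1}=\Lambda$, so $\omega$ is feasible.

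By linear programming duality,
\[
\max\Big\{\sum_t\omega_t:\omega\in[0,1]^n,\ (s_t\omega_t)_t\perp\mathcal V\Big\}
=\min_{f\in\mathcal V}\sum_t(1-s_tf_t)_+
\ge\min_{f\in\mathcal V}\#\{t:s_t\ne\operatorname{sgn}f_t\},
\]
where $\operatorname{sgn}0=-1$. By Sauer's lemma, $\mathcal V$ has at most $(eL)^{n/L}$ sign patterns. The $s_t$ are independent fair signs, so a given pattern has at most $n/4$ disagreements with probability at most $e^{-n/8}$. For large $T$, the maximum thus exceeds $n/4$ except with probability $e^{-n/16}$. This gives the required bound.

\noindent\textbf{The nonseparable model with $\Delta>0$.} Here $\rho=L^2/\sqrt T$. We show that weight one on every marked period is feasible. Reflect coordinates so that, by (O2), every $O\in\Oc_d$ is an upper set. Identify $\Gamma$ with $\{0,\dots,n_0-1\}^q$, where $n_0\le2\sqrt T/L^2$.

For $h=0,\dots,h_0=\lceil\log_2n_0\rceil$, partition $\Gamma$ into dyadic blocks of side $2^h$. There are $n_h=\lceil n_0/2^h\rceil$ blocks along each axis. Let $O^h$ be the union of the blocks whose least point lies in $O$. Then $O^0=O\cap\Gamma$, $O^{h+1}\subseteq O^h$, and $O^{h_0}\in\{\emptyset,\Gamma\}$. Moreover $O^h$ determines $O^{h+1}$.

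The set $O^h$ is determined by the signs of $mn_h^q$ linear forms in $qn_h+m$ variables. These variables are the $y_{d'}$ and the values of the $F_l$ at the coordinates of the least points. By Sauer's lemma, there are at most $e^{Cn_hL}$ possible sets $O^h$, and hence at most as many sets $O^h\setminus O^{h+1}$.

The set $O^h\setminus O^{h+1}$ lies in the blocks of level $h+1$ that meet both $O$ and its complement. Since $O$ is an upper set, each chain of blocks in the direction $(1,\dots,1)$ contains at most one such block. There are at most $qn_{h+1}^{q-1}$ chains. Thus $|O^h\setminus O^{h+1}|\le C|\Gamma|/n_h$.

For a fixed set of this kind, the sum of the signs of the marked periods in it has $T$ independent centered terms. Each is bounded by one and has variance at most $C/n_h$. By Bernstein's inequality, its absolute value exceeds $C(\sqrt{Ty/n_h}+y)$ with probability at most $2e^{-y}$. The same bound holds for $O^{h_0}$, with $n_{h_0}=1$. Take $y=C'n_hL$ with $C'$ large, and note that $n_hL\le2\sqrt T$. A union bound shows that, except with probability $CT^{-k-1}$, all these sums at all levels are at most $C\sqrt{TL}$ in absolute value. Adding over the levels bounds the left side of \eqref{eq:LP} by $C\sqrt TL^{3/2}$. This is at most $\Lambda$ for large $T$.
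\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
For an edge $e=(d,d')$ put $\varsigma=a_d-a_{d'}$. Let $\mu_e$ be Lebesgue measure on
\[
\big\{\xi:|\xi_{d'}-\xi_d|\le2qB,\ \ \xi_{d''}-\xi_d\in[-2qB-1,-2qB]\text{ for all }d''\notin\{d,d'\}\big\}.
\]
This set lies in the cube of S3 and has measure $4qB$. When $\|v\|\le B$, a separable type in it chooses $d$ if $\xi_{d'}-\xi_d<\varsigma^\top v$, and chooses $d'$ if the reverse strict inequality holds. The mass choosing $d$ is $2qB+\varsigma^\top v$.

Let $n_*$ be the number of pairs $(\lambda,e)$ with $e\in E_\lambda$. Put $\eta=1/(2Mn_*)$ and $\eta_0=\eta/2$. By S3, $\sum_{\lambda,e}\eta\mu_e\le G/2$.

\noindent\textbf{The separable model.} Let $\dot\varphi_{\lambda e}$ be the almost everywhere derivative of $\varphi_{\lambda e}$, and set
\[
G'(d\xi)=G(d\xi)+\sum_{\lambda,e}\dot\varphi_{\lambda e}(\xi_{d'}-\xi_d)\,\mu_e(d\xi).
\]
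Each added measure has mass zero because $\varphi_{\lambda e}(\pm2qB)=0$. It adds $\varphi_{\lambda e}(\Pi_\lambda v)$ to $p_d$ and subtracts the same amount from $p_{d'}$. Finally $G/2\le G'\le3G/2$, which gives S3 with constant $2M$.

\noindent\textbf{The nonseparable model.} For each class $\lambda=\{l,l'\}$ and $e\in E_\lambda$, remove $\eta\mu_e$ from $G$ and insert the two families of types below. In both families, make the other $\xi_{d''}$ so low that no third alternative is optimal on $[-5B,5B]^q$. Then subtract a common constant from all coordinates to restore $\xi_0=0$.

For the first family, put $z_1=\varsigma_lv_l$ and $z_2=\varsigma_{l'}v_{l'}$, where $\varsigma_l,\varsigma_{l'}\in\{\pm1\}$. Let
\[
h(z_1,z_2)=\eta(z_1+z_2)+\varphi_{\lambda e}(v_l,v_{l'}).
\]
This function is continuous and increases in each argument with slope at least $\eta/2$. So for each real $y$ there is a decreasing function $g_y:\R\to\R$ such that $h(z_1,z_2)-y$ has the sign of $z_2-g_y(z_1)$. Define a type by
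\[
F_l(x)=-\varsigma_lg_y(\varsigma_lx),\qquad F_{l'}(x)=x,
\]
with all other functions zero and $\xi_d=\xi_{d'}$. These functions are nondecreasing, and $U_d-U_{d'}=z_2-g_y(z_1)$. Give $y$ Lebesgue measure on $[-3\eta B,3\eta B]$. For $\|v\|\le B$ we have $|h|\le3\eta B$, so the mass choosing $d$ is $3\eta B+h$.

For the second family, let $F_l=F_{l'}=0$, let the other functions be the identity, and let $\xi_{d'}-\xi_d=y/\eta$. Give $y$ Lebesgue measure on $[-(2q-3)\eta B,(2q-3)\eta B]$. For $\|v\|\le B$, the mass choosing $d$ is $(2q-3)\eta B+\eta\sum_{l''\notin\lambda}\varsigma_{l''}v_{l''}$.

The two families have total mass $4q\eta B$, which is the mass removed. Of this, $\eta(2qB+\varsigma^\top v)+\varphi_{\lambda e}(\Pi_\lambda v)$ chooses $d$ and the rest chooses $d'$. This proves the formula for $p(v;G')$.

It remains to check N3. The part of $G$ that was not removed lies between $G/2$ and $G$, so the proof of Lemma \ref{lem:p}(a) and (c) applies to it. On $[-5B,5B]^q$, the contribution of each inserted family to $p_0$ is nonincreasing by (O2). It is also zero or a truncation of a function with a bounded Lipschitz constant. Hence N3 holds with a constant $M'$.
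\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:route}]
\textbf{The separable model.} For (a), suppose the remaining edges do not connect $\D$. Then the removed classes contain every edge across some nontrivial bipartition of $\D$. These edges form a connected graph on $\D$. Their directions therefore span all differences of loadings, so the removed classes have rank $q$.

For (b), two edges of one class cannot share an endpoint. Otherwise one $0$--$1$ vector would be the midpoint of two others. Reroute the flow on each edge $(d,d')$ of the class equally over the $m-1$ paths $d\to d''\to d'$. These paths use no edge of the class. Any other edge meets at most two edges of the class, so the new flow has size at most $2f/(m-1)$. If $m=q$, the nonzero loadings are linearly independent and each class has one edge, so the size is at most $f/(m-1)$. When $q\ge3$, either $m=q$ or $m\ge4$, and the factor is at most $2/3$. When $q=2$, either $m=2$ or $m=3$, and the factor is at most one.

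\noindent\textbf{The nonseparable model with $J=2$.} The three nonempty alternatives form a triangle. Each of the three classes contains a different edge of this triangle, together with the edge from the outside option to the bundle. A set of rank less than three has at most one class, and the other two classes connect $\D$. For (b), reroute the triangle edge along the other two, and move the flow on the remaining edge to another class.

\noindent\textbf{The nonseparable model with $J\ge3$.} Each edge in a class also belongs to another class. Moving its flow there proves (b). In (a), some index $l$ appears in none of the removed classes. An edge therefore remains available if its loadings differ in $l$ and in at least three coordinates in total.

Let $d^*$ be the bundle of all goods. If $l\not\subseteq d$, then $d$ omits some good in $l$. The loadings of $d$ and $d^*$ differ in all $2^{J-1}\ge4$ indexes containing that good, so $d$ is adjacent to $d^*$.

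If $l\subseteq d$, choose a good $j\in l$ and let $d^-=d^*\setminus\{j\}$. The loadings of $d$ and $d^-$ differ in $l$. For each of the $2^{J-1}$ subsets $l'$ of $d^-$, they differ in $l'\cup\{j\}$ if $l'\subseteq d$, and in $l'$ otherwise. So $d$ is adjacent to $d^-$, which is adjacent to $d^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
We treat $t_1,\dots,t_n$ in order. On reaching $t_j$, the flows of its clusters in the classes of $\Cc_j$ have been fixed. Its other clusters contain no earlier period, so their flows can be chosen without disturbing earlier equations. Let $\bar f_j$ be the largest size used up to step $j$.

At the first step every class is free. Lemma \ref{lem:route}(a), applied to the empty set, gives a solution with $\bar f_1\le C\zeta$. This settles singletons.

Now let $j\ge2$. By \eqref{eq:good}, $r_j<q$, so the free classes connect $\D$. If $r_j>\kappa$, route the difference between $z_{t_j}$ and the fixed boundaries along a spanning tree of free edges. This gives $\bar f_j\le C(\bar f_{j-1}+\zeta)$. By \eqref{eq:good}, there are fewer than $q$ such steps.

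If $r_j=\kappa$, then $\Cc_j$ is a single class. Cancel its flow using Lemma \ref{lem:route}(b), and add a flow on the free classes with boundary $z_{t_j}$. This gives
\[
\bar f_j\le\bar f_{j-1}\vee(\vartheta\bar f_{j-1}+C\zeta).
\]
If $\vartheta=2/3$, the right side is at most $\bar f_{j-1}\vee3C\zeta$, so $\bar f_n\le C\zeta$. If $\vartheta=1$, each such step adds at most $C\zeta$, so $\bar f_n\le Cn\zeta\le CL\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We begin with a volume bound. Take $r$ linearly independent linear forms, with integer coefficients, in the $qn$ coordinates of $n$ given points. The probability that their absolute values are below $w_1,\dots,w_r$, respectively, is at most
\begin{equation}\label{eq:vol}
M^n(2B)^{qn}\prod_{j=1}^r(2w_j).
\end{equation}
Indeed, some $r\times r$ minor is a nonzero integer. Integrate first over the corresponding $r$ coordinates, and then over the others. With $n=2$, \eqref{eq:vol} proves (a).

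For (b), consider a component with $n\ge2$ periods, in its chosen order. For each $j\ge2$, choose a tie from $t_j$ to an earlier period. These ties form a spanning tree whose edges are labeled by classes. They give $\kappa(n-1)$ forms with absolute value below $w$.

At step $j$, extend the $\kappa$ rows of the chosen tie to $r_j$ independent rows taken from the matrices of the classes in $\Cc_j$. Each additional row gives a form in $v_{t_j}-v_s$, for an earlier period $s$ in the relevant cluster. A chain of fewer than $n$ ties of that class joins $s$ to $t_j$, so this form has absolute value below $nw$.

All these forms are linearly independent. Those introduced at step $j$ involve no later period, and their coefficients on $v_{t_j}$ are independent.

Suppose the second condition in \eqref{eq:good} fails. We can then retain $q-\kappa$ additional forms. By Cayley's formula, the set of periods and the labeled tree can be chosen in at most $\binom Tnn^{n-2}C^n\le(CT)^n$ ways. The additional forms can be chosen in at most $(Cn^2)^q$ ways. Apply \eqref{eq:vol}, multiply by $n$, and absorb the powers of $n$ into $C^n$. The expected number of periods in such components is at most
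\[
\sum_{n\ge2}C_3^nT^nw^{\kappa(n-1)+q-\kappa}=C_3^2T^2w^q\sum_{n\ge2}(C_3Tw^\kappa)^{n-2}\le2C_3^2T^2w^q,
\]
for a constant $C_3\ge1$, provided that $c_0\le1/(2C_3)$.

For components with $n>qL$, use only the forms of the spanning tree. After enlarging $C_3$ if necessary, the expected number of periods in them is at most
\[
\sum_{n>qL}C_3^nT^nw^{\kappa(n-1)}\le2C_3T(C_3Tw^\kappa)^{qL}\le2C_3T(C_3Tw)^q\,2^{-q(L-1)}\le CTw^q,
\]
because $2^{L-1}\ge T$. Adding the two bounds proves (b).
\end{proof}

\end{document}
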